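\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\eps{\varepsilon}
\newcommand\Hyp{{\rm Hyp}}
\newcommand\vD{{\bf D}}
\newcommand\vd{{\bf d}}
\newcommand\Skel{{\mathcal S}}
\newcommand\MM{{\mathsf M}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf \LARGE The price of robustness in arithmetic coding}

\bigskip
{\bf \large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
Mahmoud and Rivertz showed that arithmetic coding of independent Bernoulli$(p)$ bits has a uniform limiting codeword for every $p$. Their coder is tuned to $p$. We determine the cost of getting this robustness from a single sequential coder that is not told $p$.

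A decoder that knows $p$ must recover the first $n$ bits from the digits emitted after $N\ge n$ bits, whatever digits follow. Let $p$ range over a fixed interval $[a,1-a]$. If the distribution of the codeword does not depend on $p\in(0,1)$, the worst-case probability of failure is at least of order $\sqrt{n/N}$. For the tuned coder, it is exponentially small in $N-n$. We construct one coder that attains the order $\sqrt{n/N}$ for all $n\le N$. For every $p$, it emits exactly uniform digits at the entropy rate. At each individual $p$, the lower bound holds up to a factor $\sqrt{\ln(eN/n)}$, and an example with $n=1$ and $p=1/2$ shows that this factor cannot be removed.

\bigskip\noindent
{\bf Keywords:} Arithmetic coding, robust algorithm, decoding delay, randomness extraction, monotone coupling.

\bigskip\noindent
{\bf AMS subject classifications:} Primary: 68P30, 94A29. Secondary: 60C05.

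\section{Robust coding}
An arithmetic coder represents a message by a point of the unit interval, and it releases the binary digits of that point while the message is still arriving~\cite{Witten}. Suppose the bits $B_1,B_2,\ldots$ of the message are independent, with
$$\Prob_p(B_i=1)=p,\qquad \Prob_p(B_i=0)=q=1-p,\qquad 0<p<1.$$
Mahmoud and Rivertz~\cite{MR} analyze the moments of the interval kept by the coder. They find that the limiting codeword is Uniform$[0,1]$ for every $p$, and they read this as robustness of the algorithm. The algorithm, however, splits its interval in the ratio $q:p$, so each source is served by a different coder. We ask how much survives when one coder must serve them all.

Write $B^n=B_1\ldots B_n$. A {\em sequential coder} is a map $\phi$ from finite binary strings to finite binary strings with two properties. The string $\phi(w)$ is a prefix of $\phi(w0)$ and of $\phi(w1)$, and the length $\ell_N$ of $\phi(B^N)$ tends to infinity almost surely, for every $p$. The {\em codeword} $Z$ is the infinite string emitted, which we also read as a number in $[0,1]$. We speak of the {\em bits} of the message and the {\em digits} of the codeword. The coder is {\em robust} if the distribution of $Z$ is the same for all $p\in(0,1)$.

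A {\em decoder} for $n$ bits is a Borel function $g$ from infinite binary strings to $\{0,1\}^n$. It {\em succeeds at time} $N\ge n$ if
$$g(z)=B^n\quad\mbox{for every infinite string $z$ that begins with $\phi(B^N)$}.$$
This is the usual requirement that any number in the transmitted interval be decoded correctly. In particular, the decoder is not told where the emitted digits end. The {\em decoding error} of the coder is
$$\eps_p(n,N)=\min_g\ \Prob_p(g\mbox{ does not succeed at time }N).$$
The minimum exists, as only finitely many events depend on $B^N$. The decoder may depend on $p$. For a robust coder it has to, since the distribution of $g(Z)$ is free of $p$ and that of $B^n$ is not.

\begin{example}
Take the arithmetic coder tuned to $p_0$. At $p=p_0$, the delay bound of Shayevitz, Zamir and Feder~\cite{SZF} gives
$$\eps_p(n,N)\le 4\alpha^{N-n}\big(1+(N-n)\log_2(1/\alpha)\big),\qquad \alpha=\max(p,q).$$
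This coder is not robust, because $\Prob_p(Z<1-p_0)=1-p$. At the other extreme, von Neumann's rule~\cite{Neumann} reads pairs of bits, emits 0 for 01 and 1 for 10, and discards the other pairs. It is robust, but its codeword never distinguishes 00 from 11.
\end{example}

The closest earlier work is on extracting fair digits from a coin of unknown bias. Elias~\cite{Elias} and Peres~\cite{Peres} reach the entropy rate
$$H(p)=-p\log_2p-q\log_2q,$$
and finer asymptotics are in~\cite{SW}. Such procedures are made reversible by keeping something besides the fair digits. The counts of the letters are appended in~\cite[Theorem 4]{HHPR}, a small memory is retained in the streaming procedure of~\cite{BCG}, and residual bits are kept in Garivier's recent version of the Peres procedure~\cite{Garivier}. The distribution of this additional data depends on $p$. A robust coder cannot transmit it, so it must carry the counts inside digits whose distribution ignores $p$. We know of no earlier bound on the error that results.

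Our purpose is to find the order of this error. Fix $0<a<1/2$. With constants $c,C>0$ that depend only on $a$, we show that every robust coder has
$$\max_{a\le p\le1-a}\eps_p(n,N)\ge c\sqrt{n/N},\qquad 1\le n\le N$$
(Theorem~\ref{Th:lower}), and that one robust coder has
$$\max_{a\le p\le1-a}\eps_p(n,N)\le C\sqrt{n/N},\qquad 1\le n\le N$$
(Theorem~\ref{Th:upper}). For every $p$, the latter coder has a uniform codeword, works at the entropy rate, and can be inverted almost surely when $p$ is known. Thus, the limit theorem of~\cite{MR} holds for a single coder, but even the first bit then needs order $1/\eps^2$ further bits to be decoded with error $\eps$.

The lower bounds compare nearby values of $p$, as is customary in statistics. A square-root obstruction also occurs in the different setting of finitary isomorphisms~\cite{HP}. The construction borrows several known devices. Ranking strings with a given count is from~\cite{Cover,Elias}. Recovering a path by running a monotone coupling from far away is the idea of Propp and Wilson~\cite{PW}, and inferring the driving variables from an observed path is as in Fill's algorithm~\cite{Fill}. Our coupling plays the role of Wilson's multishift coupler~\cite{Wilson}. Drawing auxiliary randomness from the message and recovering it later is the principle of bits-back coding~\cite{FH}.

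\section{Notation}
We put $J=[a,1-a]$. The letters $c$ and $C$ stand for positive constants that depend only on $a$ and may change from line to line. Any further dependence is shown by a subscript. The distribution of $Z$ under $\Prob_p$ is $\lambda_p$, and $S_n=B_1+\cdots+B_n$.

Let $b(n,x;s)=\binom ns x^s(1-x)^{n-s}$, for $0\le s\le n$. For $x\in J$, Stirling's formula gives
\begin{align}
b(n,x;s)&\le C/\sqrt{n+1}\qquad\mbox{for all }s,\label{Eq:binup}\\
b(n,x;s)&\ge c/\sqrt{n+1}\qquad\ \mbox{if }|s-nx|\le1+\sqrt{n+1}.\label{Eq:binlow}
\end{align}

If $t$ of $n$ places are marked uniformly at random, $\Hyp(n,n',t)$ denotes the number of marks in the first $n'$ places. For $0\le t<n$ and $1\le n'\le n$, we have
\begin{align}
&\Prob\big(\Hyp(n,n',t)\le s\big)-\Prob\big(\Hyp(n,n',t+1)\le s\big)\nonumber\\
&\qquad=\frac{n'}n\,\Prob\big(\Hyp(n-1,n'-1,t)=s\big)\le\Prob\big(\Hyp(n,n',t)=s\big).\label{Eq:hyp}
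\end{align}
To see this, make $t+1$ marks one after another. The difference on the left is the probability that the first $n'$ places receive the last mark and exactly $s$ of the others.

\section{Probabilistic analysis of robust coders}
Decoders for two different values of $p$ must sometimes disagree, because they reproduce different distributions. We show that when the two values are close, decoders that seldom fail can seldom disagree.

\begin{lemma}\label{Lm:TV}
If $p,p'\in J$ and $|p-p'|\le n^{-1/2}$, there is a set $A\subset\{0,1\}^n$ with
$$\big|\Prob_p(B^n\in A)-\Prob_{p'}(B^n\in A)\big|\ge c\,|p-p'|\sqrt n.$$
\end{lemma}
\begin{proof}
Take the event $\{S_n>s\}$, with $s=\lfloor(n-1)p\rfloor$. The derivative of $\Prob_x(S_n>s)$ in $x$ is $n\,b(n-1,x;s)$. By~(\ref{Eq:binlow}), this is at least $c\sqrt n$ for $x$ between $p$ and $p'$.
\end{proof}

The next lemma needs less than robustness. For $\Lambda\ge1$, call a sequential coder {\em $\Lambda$-robust} if $\lambda_x\le\Lambda\lambda_y$, as measures, for all $x,y\in(0,1)$. Robustness is the case $\Lambda=1$.

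\begin{lemma}\label{Lm:agree}
Consider a $\Lambda$-robust coder, and let $p,p'\in J$, with $|p-p'|\le N^{-1/2}$. Let $g$ and $g'$ be decoders for $n\le N$ bits. Suppose that at time $N$ they fail with probabilities $\eps$ under $\Prob_p$ and $\eps'$ under $\Prob_{p'}$, respectively. Then
$$\Delta:=\sup_{0<x<1}\lambda_x(g\ne g')\le C\Lambda^2(\eps+\eps').$$
\end{lemma}
\begin{proof}
Let $\tau(z)$ be the least $m\ge0$ such that $g$ is constant on the strings sharing the first $m$ digits of $z$, with $\tau(z)=\infty$ if there is none. Define $\tau'$ likewise from $g'$. The set $\{g\ne g'\}$ is the union of
$$A_1=\{g\ne g',\ \tau\le\tau'\}\qquad\mbox{and}\qquad A_2=\{g\ne g',\ \tau'\le\tau\}.$$
Let $F$ be the event that $g'$ succeeds at time $N$, while $g$ takes a constant value other than $B^n$ on the continuations of $\phi(B^N)$. If $Z\in A_1$ and $g'$ succeeds, then $\tau(Z)\le\tau'(Z)\le\ell_N$, and $F$ occurs. Hence
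$$\lambda_{p'}(A_1)\le\eps'+\Prob_{p'}(F).$$
The event $F$ depends only on $B^N$. It implies that $g$ fails and that $g(Z)\ne g'(Z)$. So $\Prob_p(F)\le\eps$, and $\Prob_x(F)\le\Delta$ for every $x$.

We now bring in a third source. Put
$$\rho=\frac{(p')^2}p+\frac{(1-p')^2}q=1+\frac{(p-p')^2}{pq},\qquad p''=\frac{(p')^2}{\rho p}\in(0,1).$$
Each string $w$ of length $N$ satisfies $\Prob_{p'}(w)^2=\rho^N\,\Prob_p(w)\,\Prob_{p''}(w)$, and $\rho^N\le\kappa:=e^{1/(a(1-a))}$. By the Cauchy--Schwarz inequality,
$$\Prob_{p'}(F)\le\sqrt{\kappa\,\Prob_p(F)\,\Prob_{p''}(F)}\le\sqrt{\kappa\eps\Delta}.$$
Symmetrically, $\lambda_p(A_2)\le\eps+\sqrt{\kappa\eps'\Delta}$. With $\sigma=\eps+\eps'$, we obtain
$$\Delta\le\Lambda\big(\lambda_{p'}(A_1)+\lambda_p(A_2)\big)\le\Lambda\sigma+\Lambda\sqrt{2\kappa\sigma\Delta}\le\Lambda\sigma+\kappa\Lambda^2\sigma+\frac\Delta2,$$
and the lemma follows.
\end{proof}

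\begin{theorem}\label{Th:lower}
Consider a robust coder, and let $1\le n\le N$. If $p,p'\in J$ and $|p-p'|\le N^{-1/2}$, then
\begin{equation}\label{Eq:two}
\eps_p(n,N)+\eps_{p'}(n,N)\ge c\,|p-p'|\sqrt n.
\end{equation}
Consequently,
$$\max_{p\in J}\eps_p(n,N)\ge c\sqrt{n/N}.$$
Moreover, for each $\delta>0$, the values $p\in J$ with $\eps_p(n,N)\le\delta\sqrt{n/N}$ form a set of Lebesgue measure at most $C\delta$.
\end{theorem}
\begin{proof}
Let $\lambda$ be the common distribution of $Z$. Let $g,g'$ be optimal decoders for $p,p'$, with errors $\eps,\eps'$. For every $A\subset\{0,1\}^n$, the probability $\Prob_p(B^n\in A)$ is within $\eps$ of $\lambda(g\in A)$, and $\Prob_{p'}(B^n\in A)$ is within $\eps'$ of $\lambda(g'\in A)$. Lemmas~\ref{Lm:TV} and~\ref{Lm:agree} give
$$c\,|p-p'|\sqrt n\le\eps+\eps'+\lambda(g\ne g')\le C(\eps+\eps'),$$
which is~(\ref{Eq:two}). For the maximum, take $p=a$ and $p'=a+(1-2a)N^{-1/2}$.

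Finally, cover $J$ by at most $2\sqrt N$ intervals of length $N^{-1/2}$. By~(\ref{Eq:two}), the set in the last assertion meets each of them in a set of diameter at most $C\delta N^{-1/2}$.
\end{proof}

For long messages, allowing the distribution of the codeword to vary by a bounded factor does not improve the order.

\begin{cor}
There are $n_*$, depending on $a$ and $\Lambda$, and $c_\Lambda>0$, such that every $\Lambda$-robust coder satisfies
$$\max_{p\in J}\eps_p(n,N)\ge c_\Lambda\sqrt{n/N},\qquad n_*\le n\le N.$$
\end{cor}
\begin{proof}
Call the maximum $\eps$. Put $p=a$ and $p'=a+2\sqrt{\Lambda/n}$, which lies in $J$ for large $n$. Let $A$ be the set of strings of length $n$ with at least $n(p+p')/2$ ones. Chebyshev's inequality gives $\Prob_p(B^n\in A)\le1/(4\Lambda)$ and $\Prob_{p'}(B^n\in A)\ge3/4$.

Go from $p$ to $p'$ in $r=\lceil2\sqrt{\Lambda N/n}\,\rceil$ equal steps, and apply Lemma~\ref{Lm:agree} to optimal decoders at each step. The decoders $g,g'$ at the two ends satisfy $\lambda_{p'}(g\ne g')\le C\Lambda^2r\eps$. Therefore,
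$$\frac34-\eps\le\lambda_{p'}(g'\in A)\le\Lambda\lambda_p(g\in A)+C\Lambda^2r\eps\le\frac14+\Lambda\eps+C\Lambda^2r\eps,$$
and $\eps\ge c_\Lambda/r$.
\end{proof}

Theorem~\ref{Th:lower} leaves room for a coder to favor a few values of $p$. The possible gain is small.

\begin{theorem}\label{Th:point}
For every robust coder, every $p\in J$ and all $1\le n\le N$,
$$\eps_p(n,N)\ge c\,\sqrt{\frac n{N\ln(eN/n)}}.$$
\end{theorem}
\begin{proof}
Let $F$ be the event that an optimal decoder $g$ for $p$ fails at time $N$, and let $\eps=\Prob_p(F)$. Put
$$r=2+\ln(N/n),\qquad h=\frac{pq}{\sqrt{rN}},\qquad p'=p+h.$$
Both $p$ and $p'$ lie in $[a^2,1-a^2]$, and $g(Z)$ has the same distribution under both. Lemma~\ref{Lm:TV}, with $a^2$ in place of $a$, gives $ch\sqrt n\le\eps+\Prob_{p'}(F)$.

Let $\mathcal L$ be the likelihood ratio of $B^N$ under $p'$ against $p$. Hoeffding's lemma yields
$$\E_p[\mathcal L^r]\le\big(pe^{rh/p}+qe^{-rh/q}\big)^N\le\exp\Big(\frac{Nr^2h^2}{8p^2q^2}\Big)=e^{r/8}.$$
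By H\"older's inequality, $\Prob_{p'}(F)\le e^{1/8}\eps^{1-1/r}$. Hence $\eps^{1-1/r}\ge y$, where
$$y=c_1\sqrt{\frac n{rN}}=c_1r^{-1/2}e^{-(r-2)/2},$$
and $c_1\in(0,1]$ depends only on $a$. Since $2\le r\le e^{r-1}$, we have $y^{1/(r-1)}\ge c_1/e$. Thus $\eps\ge y\cdot y^{1/(r-1)}\ge c_1y/e$, which is the assertion.
\end{proof}

\begin{example}\label{Ex:log}
The logarithm cannot be removed. For each large $N$, we give a coder, depending on $N$, whose codeword is uniform for all $p$ and for which
$$\eps_{1/2}(1,N)=O\big(1/\sqrt{N\ln N}\big).$$
We use the theorem of Keane and O'Brien~\cite{KO}. It states that if $\psi$ is continuous on $(0,1)$ and $\min(\psi(p),1-\psi(p))\ge\min(p,q)^k$ for some fixed $k$, then a procedure that is not told $p$ can turn Bernoulli$(p)$ bits into one Bernoulli$(\psi(p))$ bit in almost surely finite time.

Let $L=N-1$ and $W=2(B_2+\cdots+B_N)-L$. Let $w$ be the largest integer of the same parity as $L$ with $w\,\Prob_{1/2}(|W|\ge w)\ge12$. Stirling's formula gives $\Prob_{1/2}(|W|\ge\frac12\sqrt{L\ln L})=L^{-1/8+o(1)}$, so $w\ge\frac12\sqrt{L\ln L}$ for large $L$. Hoeffding's inequality gives $w=o(L)$. Put $f(p)=\Prob_p(|W|\ge w)$. Since
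$$\frac{\Prob_{1/2}(W=w)}{\Prob_{1/2}(W=w+2)}=\frac{L+w+2}{L-w}\le2,$$
the maximality of $w$ implies $12/w\le f(1/2)\le36/w$.

Write $x=|2p-1|$. If $x\le w/L$, then $(1-x^2)^{L/2}\ge e^{-2Lx^2/3}\ge e^{-2wx/3}$, and a change of measure gives
\begin{align*}
f(p)&=(1-x^2)^{L/2}\,\E_{1/2}\big[\cosh(W\,{\rm artanh}\,x);\ |W|\ge w\big]\\
&\ge\tfrac12f(1/2)\,e^{wx/3}\ge2x.
\end{align*}
If $x\ge w/L$, then $f(p)\ge1/2$. This follows from monotonicity of binomial tails in $p$, since an integer mean of a binomial variable is also a median~\cite{KB}. So the continuous function
$$\psi(p)=\frac12-\Big(p-\frac12\Big)\frac{1-f(p)}{f(p)}$$
satisfies $|\psi(p)-\frac12|\le\max(\frac14,\frac x2)$, and the theorem of Keane and O'Brien applies with $k=2$.

The coder reads $N$ bits. If $|W|<w$, it emits $B_1$. Otherwise, it uses further bits to emit a Bernoulli$(\psi(p))$ digit. In either case it continues by von Neumann's rule on fresh bits. The first digit is 1 with probability $(1-f(p))p+f(p)\psi(p)=1/2$, so the codeword is uniform. At $p=1/2$, the decoder that returns the first digit fails with probability at most $36/w$.
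\end{example}

\section{The coder}
We split the message into counts and arrangements. Given the counts, the arrangements are uniform, and ordinary arithmetic coding applies to them without knowledge of $p$. The counts, read backward in time, form a Markov chain whose transitions are also free of $p$. The coder transmits random variables that drive this backward chain, and it never transmits a starting state. The decoder will guess that state from $p$.

\subsection{The counts}
Let $n_k=8^k$ and $T_k=S_{n_k}$, for $k\ge0$. Thus $T_0=B_1$. For $k\ge1$, cut the positions $n_{k-1}+1,\ldots,n_k$ into $7\cdot2^{k-1}$ consecutive {\em blocks} of length $4^{k-1}$. Let $\vD_k$ be the vector of the numbers of ones in these blocks. Writing $|\vd|$ for the sum of the entries of $\vd$, we have $T_{k-1}=T_k-|\vD_k|$. The {\em skeleton} $\Skel$ is the sequence $(T_0,\vD_1,\vD_2,\ldots)$.

Given $T_k=t$, the vector $\vD_k$ takes the value $\vd$ with probability
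$$\pi_k(\vd\,|\,t)=\binom{n_k}t^{-1}\binom{n_{k-1}}{t-|\vd|}\prod_i\binom{4^{k-1}}{d_i}.$$
With $t_{k-1}=t_k-|\vd_k|$, a telescoping product gives
\begin{equation}\label{Eq:back}
\Prob_p(T_K=t_K,\vD_1=\vd_1,\ldots,\vD_K=\vd_K)=\Prob_p(T_K=t_K)\prod_{k=1}^K\pi_k(\vd_k\,|\,t_k).
\end{equation}
Put $\theta_k(t)=\max_s\Prob(\Hyp(n_k,n_{k-1},t)=s)$.

\begin{lemma}\label{Lm:coupling}
For each $k\ge1$, there is a function $\Gamma_k(t,u)$ of $t\in\{0,\ldots,n_k\}$ and $u\in[0,1)$ with the following properties, where $G_k(t,u)=t-|\Gamma_k(t,u)|$.
\begin{itemize}
\item[(a)] The set $\{u:\Gamma_k(t,u)=\vd\}$ has measure $\pi_k(\vd\,|\,t)$.
\item[(b)] For $t<n_k$, we have $G_k(t,u)\le G_k(t+1,u)$, with equality outside a set of measure at most $\theta_k(t)$.
\item[(c)] There is a partition of $[0,1)$ into at most $2^{Ck2^k}$ half-open intervals, on each of which all the functions $\Gamma_k(t,\cdot)$ are constant.
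\end{itemize}
\end{lemma}
\begin{proof}
Let $f_t(s)=\Prob(\Hyp(n_k,n_{k-1},t)=s)$. On the union of the two supports, $f_{t+1}(s)/f_t(s)$ is a constant multiple of
$$\frac{n_k-n_{k-1}-t+s}{t+1-s}\in[0,\infty],$$
which increases with $s$. So there is an $s^*$ such that $f_t(s)\ge f_{t+1}(s)$ for $s\le s^*$, and $f_t(s)\le f_{t+1}(s)$ for $s>s^*$.

We first build functions $G_k(t,\cdot)$ with distributions $f_t$, starting from $G_k(0,\cdot)=0$. To pass from $t$ to $t+1$, release from each set $\{G_k(t,\cdot)=s\}$ with $s\le s^*$ its leftmost portion of measure $f_t(s)-f_{t+1}(s)$. Distribute the released set, from left to right, among the values $s>s^*$, in the amounts $f_{t+1}(s)-f_t(s)$. Elsewhere keep the old value. Values only increase, and by~(\ref{Eq:hyp}) the released set has measure at most $f_t(s^*)$. This proves (b). Each of the $n_k$ steps creates at most $n_{k-1}+1$ cut points.

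Next, divide each set $\{G_k(t,\cdot)=s\}$, from left to right, among the vectors $\vd$ with $|\vd|=t-s$, in the amounts $\pi_k(\vd\,|\,t)$. These amounts add up to $f_t(s)$. This defines $\Gamma_k$ and proves (a). It adds at most $(n_k+1)(4^{k-1}+1)^{7\cdot2^{k-1}}$ cut points, which proves (c).
\end{proof}

Fix $K$, and let $U_1,\ldots,U_K$ be independent uniform variables. The backward chain started at $t$ is
$$\Phi_K(t)=t,\qquad\Phi_{j-1}(t)=G_j\big(\Phi_j(t),U_j\big),\quad j=K,\ldots,1.$$
Each $\Phi_j$ is nondecreasing. By~(\ref{Eq:back}), $\Phi_j(t)$ is distributed like $T_j$ given $T_K=t$, that is, like $\Hyp(n_K,n_j,t)$.

\begin{lemma}\label{Lm:merge}
Let $p\in J$, and let $T$ be a Binomial$(n_K,p)$ variable independent of $U_1,\ldots,U_K$. For $0\le k\le K$,
$$\Prob\big(\Phi_k(T)\ne\Phi_k(\lfloor pn_K\rfloor)\big)\le C\sqrt{n_k/n_K}.$$
\end{lemma}
\begin{proof}
We may assume $k<K$ and $n_K\ge2/a$, as the bound is trivial otherwise. Put $j=k+1$. With $x=s/n_j$, we have
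$$\Prob\big(\Hyp(n_j,n_k,s)=i\big)=\frac{b(n_k,x;i)\,b(n_j-n_k,x;s-i)}{b(n_j,x;s)}.$$
By~(\ref{Eq:binup}) and~(\ref{Eq:binlow}), $\theta_j(s)\le C/\sqrt{n_j}$ whenever $s/n_j\in[a/4,1-a/4]$.

Call $t$ {\em central} if $t/n_K\in[a/2,1-a/2]$, and consider such a $t$. If $\Phi_k(t)\ne\Phi_k(t+1)$, then for some $s$,
$$\Phi_j(t)\le s<\Phi_j(t+1)\qquad\mbox{and}\qquad G_j(s,U_j)\ne G_j(s+1,U_j).$$
These two events are independent. By monotonicity, the first has probability $\Prob(\Phi_j(t)\le s)-\Prob(\Phi_j(t+1)\le s)$. So~(\ref{Eq:hyp}) and Lemma~\ref{Lm:coupling}(b) give
$$\Prob\big(\Phi_k(t)\ne\Phi_k(t+1)\big)\le\frac{n_j}{n_K}\,\E[\theta_j(Y)],\qquad Y=\Hyp(n_K-1,n_j-1,t).$$
The mean of $Y$ is within 1 of $n_jt/n_K$, and its variance is at most $n_j$. By Chebyshev's inequality, $Y/n_j$ lies outside $[a/4,1-a/4]$ with probability at most $C/n_j$. Hence $\E[\theta_j(Y)]\le C/\sqrt{n_j}$, and
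$$\Prob\big(\Phi_k(t)\ne\Phi_k(t+1)\big)\le C\sqrt{n_k}/n_K.$$

The integer $\lfloor pn_K\rfloor$ is central, and $T$ is central except with probability $C/n_K$. Condition on $T$, and sum the last bound over the consecutive pairs between these two integers. The probability in the lemma is at most
$$\frac C{n_K}+\frac{C\sqrt{n_k}}{n_K}\,\E\big|T-\lfloor pn_K\rfloor\big|\le C\sqrt{n_k/n_K}.\qedhere$$
\end{proof}

\subsection{The codeword and its distribution}
Number all the blocks from left to right. Let $M_i$ be the number of strings with the same length and the same count as block $i$. Let $R_i\in\{0,\ldots,M_i-1\}$ be the lexicographic rank of the block among these strings. Arithmetic coding of the ranks produces
$$V=\sum_{i\ge1}\frac{R_i}{M_1\cdots M_i}.$$
Given $\Skel$, the ranks are independent and uniform, and almost surely infinitely many $M_i$ exceed 1. So $V$ is uniform and independent of $\Skel$.

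Let $\MM(N)\le2^N$ be the product of the $M_i$ over the blocks contained in $[1,N]$. Almost surely, the ranks of these blocks are the digits of $\lfloor\MM(N)V\rfloor$ in the mixed radix $M_1,M_2,\ldots$.

Divide the positions of the binary digits into the disjoint sets
$$\Pi_k=\{i>n_k:\ i\equiv2^{k-1}\ ({\rm mod}\ 2^k)\},\qquad k\ge1,$$
and the set $\Pi_0$ of all remaining positive integers. For $k\ge1$, let $V_k$ be the number whose successive digits are those of $V$ at the positions in $\Pi_k$. When $\pi_k(\vd\,|\,t)>0$, let $Q_{k,t,\vd}$ be the increasing, piecewise linear bijection from $[0,1)$ onto $\{u:\Gamma_k(t,u)=\vd\}$ with slope $\pi_k(\vd\,|\,t)$. Set
$$U_k=Q_{k,T_k,\vD_k}(V_k).$$
{\em The codeword $Z$ is the expansion of $V$, with the digits in $\Pi_k$ overwritten by the successive digits of $U_k$, for every $k\ge1$.}\footnote{To define $Z$ for every infinite message, we use terminating expansions for dyadic rationals, and we replace a value $V=1$ or $V_k=1$ by 0. These conventions concern events of probability zero.} By construction, $\vD_k=\Gamma_k(T_k,U_k)$ and $T_{k-1}=G_k(T_k,U_k)$.

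\begin{lemma}\label{Lm:uniform}
For every $p\in(0,1)$ and every $K$, the variables $U_1,\ldots,U_K$ are independent, uniform, and independent of $T_K$. The codeword $Z$ is {\rm Uniform}$[0,1]$.
\end{lemma}
\begin{proof}
Given $\Skel$, the digits in $\Pi_0$ and the variables $U_1,U_2,\ldots$ are independent. Those digits are fair, and $U_k$ has the density
$$\frac{{\bf1}\{\Gamma_k(T_k,u)=\vD_k\}}{\pi_k(\vD_k\,|\,T_k)}.$$
Multiplying by~(\ref{Eq:back}), we find that $(T_K,\vD_1,\ldots,\vD_K,U_1,\ldots,U_K)$ has the joint density
$$\Prob_p(T_K=t_K)\prod_{k=1}^K{\bf1}\{\Gamma_k(t_k,u_k)=\vd_k\}.$$
For given $t_K,u_1,\ldots,u_K$, exactly one choice of $\vd_K,\ldots,\vd_1$ makes the product equal to 1. Summing over these vectors proves the first assertion. As $K$ is arbitrary, all the $U_k$ are independent and uniform. The digits in $\Pi_0$ are independent of them, so the digits of $Z$ are independent and fair.
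\end{proof}

\subsection{The rate of emission}
Let $\phi(w)$ be the longest common prefix of the codewords of all infinite messages that begin with $w$. Extending $w$ can only extend $\phi(w)$. If $\phi(w)$ has length $\ell$, Lemma~\ref{Lm:uniform} gives
\begin{equation}\label{Eq:length}
\Prob_p(w)\le\Prob_p\big(Z\mbox{ begins with }\phi(w)\big)=2^{-\ell}.
\end{equation}
In particular, $\phi(w)$ is finite. We now show that it is long.

\begin{lemma}\label{Lm:product}
For $p\in J$ and $\delta>0$,
$$\Prob_p\big(|\log_2\MM(N)-H(p)N|>\delta N\big)\le C_\delta N^{-2}.$$
\end{lemma}
\begin{proof}
The blocks contained in $[1,N]$ cover the positions $2,\ldots,N'$, where $N-N'=O(N^{2/3})$. Let $\eta$ be the probability of the observed string $B_2\ldots B_{N'}$, and let $\xi\le1$ be the probability of its list of block counts. Then $\MM(N)=\xi/\eta$.

There are $O(N^{1/3})$ blocks, so the list has $2^{o(N)}$ possible values. Hence $\Prob_p(\xi<2^{-\delta N/2})\le2^{o(N)-\delta N/2}$. By Hoeffding's inequality, $-\log_2\eta$ is within $\delta N/2$ of $H(p)N$ except with exponentially small probability, uniformly on $J$.
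\end{proof}

\begin{lemma}\label{Lm:rate}
For $p\in J$ and $\delta>0$,
$$\Prob_p\big(\ell_N<(H(p)-\delta)N\big)\le C_\delta N^{-2}.$$
For every $p\in(0,1)$, we have $\ell_N/N\to H(p)$ almost surely.
\end{lemma}
\begin{proof}
We may take $\delta<H(p)$ and $N$ large. Put $m=\lceil(H(p)-\delta)N\rceil\le N$ and $y=\lceil\sqrt N\,\rceil$. By Lemma~\ref{Lm:product}, it suffices to work conditionally on a skeleton with $\MM(N)\ge2^{m+2y}$.

Every continuation of $B^N$ gives a value of $V$ within $2^{-m-2y}$ of the true one. Except with probability $2^{1-y}$, the true value is farther than this from every multiple of $2^{-m-y}$. In that case all continuations give the same first $m+y$ digits of $V$. This settles the digits of $Z$ in $\Pi_0\cap[1,m]$.

Suppose $k\ge1$ and $\Pi_k$ has $r\ge1$ elements in $[1,m]$. Then $n_k<N$, so $B^N$ determines the map $Q=Q_{k,T_k,\vD_k}$. Also, $\Pi_k$ has at least $r'=\lfloor y/2^k\rfloor\ge N^{1/6}-1$ elements in $(m,m+y]$. Thus, all continuations give values of $V_k$ within $2^{-r-r'}$ of the true one. The function $\lfloor2^rQ(v)\rfloor$ is monotone and has fewer than $2^r$ jumps. Except with probability $2^{1-r'}$, the true $V_k$ is farther than $2^{-r-r'}$ from these jumps and from 1. In that case the first $r$ digits of $U_k$ are settled.

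At most $\log_8N$ values of $k$ occur, so the exceptional probabilities add up to $O(N^{-2})$. This proves the first assertion. As $a$ is arbitrary, the Borel--Cantelli lemma gives $\liminf\ell_N/N\ge H(p)$ for every $p$. The matching upper limit follows from~(\ref{Eq:length}) and the strong law of large numbers.
\end{proof}

\section{The decoding error of the coder}
The decoder for $n$ bits has two parameters, $K$ and $m$. Let $k\ge0$ be the least integer with $n_k\ge n$. We require $K>k$ and $m\le n_{K+1}$, so the first $m$ positions lie in $\Pi_0\cup\cdots\cup\Pi_K$. Let $n^+\le n_k$ be the last position of the block that contains position $n$, with $n^+=1$ if $n=1$. We first let the decoder read $U_1,\ldots,U_K$ from $Z$ with infinite precision. In pseudocode, it is as follows.

\begin{tabbing}
\hskip1cm\=\hskip1cm\=\kill
\>$\hat T_K\gets\lfloor pn_K\rfloor$\\[2pt]
\>{\bf for} $j$ {\bf from} $K$ {\bf down to} 1 {\bf do}\\[2pt]
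\>\>$\hat\vD_j\gets\Gamma_j(\hat T_j,U_j)$\\[2pt]
\>\>$\hat V_j\gets Q^{-1}_{j,\hat T_j,\hat\vD_j}(U_j)$\\[2pt]
\>\>$\hat T_{j-1}\gets\hat T_j-|\hat\vD_j|$\\[2pt]
\>$\hat V\gets$ the first $m$ digits of $Z$, with those in $\Pi_j$ overwritten\\
\>\>by the digits of $\hat V_j$, for $1\le j\le K$\\[2pt]
\>$\hat\MM\gets$ the value of $\MM(n^+)$ given by $\hat\vD_1,\ldots,\hat\vD_k$\\[2pt]
\>rebuild the blocks in $[1,n^+]$ from their counts and $\lfloor\hat\MM\hat V\rfloor$\\[2pt]
\>{\bf return} $\hat T_0$, followed by the first $n-1$ bits of these blocks
\end{tabbing}

\begin{lemma}\label{Lm:ideal}
For $p\in J$, the output differs from $B^n$ with probability at most
$$C\sqrt{n/n_K}+\E_p\big[\min\big(1,2^{-m}\MM(n^+)\big)\big].$$
\end{lemma}
\begin{proof}
We have $T_j=\Phi_j(T_K)$ and $\hat T_j=\Phi_j(\lfloor pn_K\rfloor)$. By Lemmas~\ref{Lm:merge} and~\ref{Lm:uniform},
\begin{equation}\label{Eq:miss}
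\Prob_p(\hat T_j\ne T_j)\le C\sqrt{n_j/n_K},\qquad0\le j\le K.
\end{equation}
Let $F_i$ be the event that the dyadic interval of length $2^{-i}$ containing $V$ has a multiple of $1/\MM(n^+)$ in its interior. Then
$$\Prob_p(F_i\,|\,\Skel)\le2^{-i}\MM(n^+)\le2^{n_k-i}.$$

Suppose $\hat T_k=T_k$, and let $j\in[k,K]$ be the largest index with $\hat T_j=T_j$. All the quantities computed with indices at most $j$ are then correct. So $\hat T_0=B_1$, the counts of the required blocks are correct, and $\hat V$ agrees with $V$ in the first $\min(m,n_{j+1})$ digits. The output is therefore correct unless $F_m$ occurs, or $j<K$ and $F_{n_{j+1}}$ occurs. Up to a null set, an error implies the event
$$\{\hat T_k\ne T_k\}\ \cup\ F_m\ \cup\bigcup_{j=k+1}^K\big(F_{n_j}\cap\{\hat T_j\ne T_j\}\big).$$

Given $\Skel$, the event $F_{n_j}$ depends on the first $n_j$ digits of $V$. The event $\{\hat T_j\ne T_j\}$ depends on $V_{j+1},\ldots,V_K$, whose digits lie beyond position $n_j$. The two events are thus conditionally independent. By~(\ref{Eq:miss}), the union over $j$ has probability at most
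$$C\sum_{j>k}2^{n_k-n_j}\sqrt{\frac{n_j}{n_K}}\le C\sqrt{\frac{n_k}{n_K}}\,\sum_{i\ge1}2^{1-8^i}8^{i/2}.$$
The series converges and $n_k\le8n$, so the lemma follows.
\end{proof}

Let $r_j$ be the number of elements of $\Pi_j$ in $[1,m]$. The {\em truncated decoder} runs the same procedure with each $U_j$ cut to its first $r_j+3^K$ digits. It reads the first $m$ digits of $Z$, and the next $3^K$ digits in each of $\Pi_1,\ldots,\Pi_K$.

\begin{lemma}\label{Lm:trunc}
Truncation changes the output with probability at most $C/n_K$.
\end{lemma}
\begin{proof}
The procedure uses $U_j$ only through the vectors $\vd=\Gamma_j(t,U_j)$ and the integers $\lfloor2^{r_j}Q^{-1}_{j,t,\vd}(U_j)\rfloor$, for $0\le t\le n_j$. On each interval of Lemma~\ref{Lm:coupling}(c), the vectors are constant and the integers are monotone in $U_j$. So all of them are constant on the cells of a fixed partition of $[0,1)$ into at most $2^{Cj2^j}(n_j+1)2^{r_j}$ intervals.

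Since $U_j$ is uniform, truncation moves it to another cell with probability at most $2^{Cj2^j}(n_j+1)2^{-3^K}$. The sum over $j\le K$ is at most $C8^{-K}$, because $K2^K=o(3^K)$.
\end{proof}

\begin{theorem}\label{Th:upper}
The map $\phi$ is a sequential coder that does not depend on $p$, $a$, $n$ or $N$. For every $p\in(0,1)$, the codeword $Z$ is {\rm Uniform}$[0,1]$, we have $\ell_N/N\to H(p)$ almost surely, and the whole message is almost surely a function of $Z$ and $p$. For all $1\le n\le N$,
$$c\sqrt{n/N}\le\max_{p\in J}\eps_p(n,N)\le C\sqrt{n/N}.$$
\end{theorem}
\begin{proof}
The distribution and the rate are given by Lemmas~\ref{Lm:uniform} and~\ref{Lm:rate}, and the lower bound is Theorem~\ref{Th:lower}.

Take $K>k$ and $m=n_{K+1}$. For $1\le j\le K$, the set $\Pi_j$ has $7n_{K+1}/2^j\ge3^K$ elements in $(n_{K+1},n_{K+2}]$. So the truncated decoder is a function of the first $n_{K+2}$ digits of $Z$. By Lemmas~\ref{Lm:ideal} and~\ref{Lm:trunc}, its output is wrong with probability at most
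\begin{equation}\label{Eq:total}
C\sqrt{n/n_K}+2^{n_K-n_{K+1}}+C/n_K\le C\sqrt{n/n_K}.
\end{equation}
This is summable in $K$. By the Borel--Cantelli lemma, almost surely the output is $B^n$ for all large $K$. As $n$ and $a$ are arbitrary, $Z$ and $p$ determine the message.

For the upper bound, we may assume $n_{k+3}\le H(a)N/2$, since otherwise $N\le Cn$ and the bound is trivial. Let $K$ be the largest integer with $n_{K+2}\le H(a)N/2$. Then $K>k$ and $n_K\ge cN$. By Lemma~\ref{Lm:rate}, with $\delta=H(a)/2$, the first $n_{K+2}$ digits have been emitted by time $N$, except with probability $C/N^2$. If they have been emitted and the output is correct, the truncated decoder succeeds at time $N$. Now~(\ref{Eq:total}) completes the proof.
\end{proof}

The lower bounds concern the number of bits that the coder must read. The number of digits that the decoder must read can still be brought down to the entropy, if the coder is allowed to emit them later.

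\begin{cor}\label{Cor:compress}
There is a sequential coder with a {\rm Uniform}$[0,1]$ codeword for every $p$, and with the following property. For all $p\in(0,1)$ and $\delta>0$, a decoder that knows $p$ recovers $B^n$ from the first $\lfloor(H(p)+\delta)n\rfloor$ digits, with probability tending to 1 as $n\to\infty$.
\end{cor}
\begin{proof}
We reorder the digits of $Z$. Give position $i$ the label $7^j$ if it is among the first $4^j$ elements of $\Pi_j$, for some $j\ge1$, and the label $i$ otherwise. List the digits by increasing label, breaking ties by position. No label exceeds its position, and at most
$$x+\sum_{7^j\le x}4^j=x+o(x)$$
positions have labels at most $x$. The new coder emits the longest prefix of this list that $\phi$ has supplied. It is sequential, and its codeword is uniform.

Assume $\delta\le1$ and $n$ large. Use the truncated decoder with $K=k+\lceil\sqrt k\,\rceil$ and $m=\lceil(H(p)+\delta/2)n\rceil$. Since $n/n_K\to0$ and $n^+=n+o(n)$, its error tends to 0 by Lemmas~\ref{Lm:product}, \ref{Lm:ideal} and~\ref{Lm:trunc}.

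It remains to locate the $3^K$ additional digits read in $\Pi_j$. If $n_j\le m$, their positions are at most $m+6^K$. If $n_j>m$, they are the first $3^K$ elements of $\Pi_j$. In this case $j\ge k-O(1)$, so $3^K\le4^j$ for large $n$, and their label is $7^j\le7^K$. As $7^K=o(n)$, every digit read has a label at most $m+o(n)$. All of them are therefore among the first $m+o(n)$ digits of the new codeword.
\end{proof}

\section{Concluding remarks}
For Bernoulli sources, one sequential coder can have the uniform codeword of~\cite{MR} for every $p$, work at the entropy rate, and lose no information for a decoder that knows $p$. The price is paid in delay. The exponentially small error of the tuned arithmetic coder becomes an error of order $\sqrt{n/N}$, in the worst case over $[a,1-a]$, and no robust coder does better. In particular, the worst-case error of a robust coder can tend to zero only if $N/n\to\infty$, and for our coder this condition is sufficient.

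We have not determined the best constant in front of $\sqrt{n/N}$, and we have made no attempt to make the coder computationally efficient. The coder of Example~\ref{Ex:log} depends on $N$, and we do not know whether one coder can gain the logarithmic factor at a given $p$ for all $N$. Larger alphabets and Markov sources are not treated here.

\begin{thebibliography}{99}
\bibitem{BCG} R. Blume-Kohout, S. Croke and D. Gottesman (2009). Streaming universal distortion-free entanglement concentration. arXiv:0910.5952.
\bibitem{Cover} T. Cover (1973). Enumerative source encoding. {\em IEEE Transactions on Information Theory} 19, 73--77.
\bibitem{Elias} P. Elias (1972). The efficient construction of an unbiased random sequence. {\em Annals of Mathematical Statistics} 43, 865--870.
\bibitem{Fill} J. Fill (1998). An interruptible algorithm for perfect sampling via Markov chains. {\em Annals of Applied Probability} 8, 131--162.
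\bibitem{FH} B. Frey and G. Hinton (1996). Free energy coding. {\em Proceedings of the Data Compression Conference}, 73--81.
\bibitem{Garivier} A. Garivier (2026). The exhaustive Peres transform: extraction and universal coding. arXiv:2610.26396.
\bibitem{HHPR} N. Harvey, A. Holroyd, Y. Peres and D. Romik (2005). Universal finitary codes with exponential tails. arXiv:math/0502484.
\bibitem{HP} N. Harvey and Y. Peres (2011). An invariant of finitary codes with finite expected square root coding length. {\em Ergodic Theory and Dynamical Systems} 31, 77--90.
\bibitem{KB} R. Kaas and J. Buhrman (1980). Mean, median and mode in binomial distributions. {\em Statistica Neerlandica} 34, 13--18.
\bibitem{KO} M. Keane and G. O'Brien (1994). A Bernoulli factory. {\em ACM Transactions on Modeling and Computer Simulation} 4, 213--219.
\bibitem{MR} H. Mahmoud and H. Rivertz (2025). Probabilistic analysis of arithmetic coding showing its robustness. arXiv:2502.10935.
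\bibitem{Neumann} J. von Neumann (1951). Various techniques used in connection with random digits. {\em National Bureau of Standards Applied Mathematics Series} 12, 36--38.
\bibitem{Peres} Y. Peres (1992). Iterating von Neumann's procedure for extracting random bits. {\em Annals of Statistics} 20, 590--597.
\bibitem{PW} J. Propp and D. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. {\em Random Structures and Algorithms} 9, 223--252.
\bibitem{SW} G. Seroussi and M. Weinberger (2014). Optimal algorithms for universal random number generation from finite memory sources. arXiv:1412.2192.
\bibitem{SZF} O. Shayevitz, R. Zamir and M. Feder (2006). Bounded expected delay in arithmetic coding. arXiv:cs/0604106.
\bibitem{Wilson} D. Wilson (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In {\em Monte Carlo Methods}, Fields Institute Communications 26.
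\bibitem{Witten} I. Witten, R. Neal and J. Cleary (1987). Arithmetic coding for data compression. {\em Communications of the ACM} 30, 520--540.
\end{thebibliography}
\end{document}
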